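# Exact Robust Expected Utility Models with Known Mean and Covariance on Wide Convex Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Natarajan, Sim and Uichanco showed that the worst-case expectation of a piecewise-linear concave utility is the value of a conic program when the mean and covariance of returns are known and the support is unrestricted. With a support constraint the problem is NP-hard in general, and they give a lower bound. We extend their exact result to every closed convex support that is wide enough relative to the covariance. Measure distance from the mean using, as unit ball, the largest part of the support that is symmetric about the mean. For a utility with $K$ pieces, it suffices that some distribution with the given moments has root mean square distance at most $1/(1+\sqrt{2(K-1)})$. This constant does not depend on the number of assets, and the correlations are arbitrary. For $K\ge6$, any constant above $1/(\sqrt{K-1}-1)$ admits NP-hard instances with polytope supports. A two-parameter version of the condition matches the boundary of NP-hardness as $K\to\infty$. Under the same width conditions we obtain exact worst-case optimized certainty equivalents, and show that the earlier lower bound is tight for two pieces but can be arbitrarily loose for three.

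## 1 Introduction

An investor who has estimated the means and covariances of asset returns usually knows something about their range as well. Gross returns are nonnegative, exchanges impose price limits, and the payoffs of related contracts satisfy linear inequalities. If the investor maximizes worst-case expected utility, distributions that violate these restrictions should play no part in the decision.

Without a support constraint the model is well understood. Popescu [18] reduces it to a univariate moment problem. For piecewise-linear concave utilities, Natarajan, Sim and Uichanco [14, Theorem 2.1] solve it with one second order cone program. Later work covers more general piecewise-linear objectives (see Bertsimas et al. [4], Natarajan and Teo [15]), uncertain moments (see Nguyen et al. [17]) and distorted utilities (see Li et al. [13]).

A support constraint makes second order moment problems NP-hard, even on the nonnegative orthant (see Bertsimas and Popescu [5]). For this reason [14] gives up exactness and combines a mean-covariance bound and a mean-support bound by convolution. Exact formulations on the orthant use the intractable cone of completely positive matrices (see Natarajan, Teo and Zheng [16]). Unluturk, Padmanabhan and Natarajan [22] give recent formulations of this kind with lower bounds on the cross moments. Tractable exact results are available in special cases. A single ellipsoid can be handled by the S-lemma, and Guo et al. [10] solve the problem for two nonnegative variables.

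Another approach asks only that the covariance be at most a given matrix in the semidefinite order. This model is tractable for general conic representable supports (see Delage and Ye [6], Wiesemann, Kuhn and Sim [23], and the survey [12]), but it enlarges the set of distributions. Rujeerapaiboon, Kuhn and Wiesemann [21] find cases where nothing is lost, for tail probabilities of products of nonnegative variables with permutation-symmetric moments. We are not aware of such a result for arbitrary covariance matrices and general convex supports. This paper determines how wide the support must be for the relaxation to be exact. The results are as follows.

1. In Section 2, we prove that a conic program with one matrix inequality of order $n+K$ gives the exact worst-case expected utility for $n$ assets and $K$ pieces, under any one of three width conditions. Two of these do not involve $n$. All three hold on $\mathbb R^n$, where we recover Theorem 2.1 of [14]. We show how to check the conditions from data, give an approximation guarantee under a weaker condition, and compare the result with the convolution bound.

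2. In Section 3, we derive exact worst-case optimized certainty equivalent (OCE) risk measures under the same conditions.

3. In Section 4, we show that the two dimension-free conditions cannot be weakened substantially over the class of all polytope supports, unless P = NP. The one-parameter form is optimal up to a factor tending to $\sqrt2$ as $K\to\infty$, and one of the two-parameter conditions is asymptotically optimal.

## 2 Expected Utility under Moment and Support Constraints

The utility function is
$$u(x)=\min_{k=1,\dots,K}\{a_kx+b_k\},$$
with $K\ge2$ and distinct slopes. The portfolio pays $c+y'\tilde z$, where $\tilde z\in\mathbb R^n$ is the vector of returns. Throughout, $\mathcal W\subseteq\mathbb R^n$ is closed and convex, $\mu$ is an interior point of $\mathcal W$, and $Q\succ0$. A singular covariance $Q=LL'$, with $L$ of full column rank, reduces to this case through the substitution $z=\mu+Lv$. We write $|\cdot|$ for the Euclidean norm.

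Let $\mathbb F$ be the family of distributions on $\mathcal W$ with mean $\mu$ and covariance exactly $Q$. The quantity of interest is
$$\hat u(c+y'\tilde z)=\inf_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}\,u(c+y'\tilde z).$$

### 2.1 Unrestricted Support

The result that we extend reads as follows. Here $\Delta$ is the probability simplex in $\mathbb R^K$.

**Proposition 1** (Natarajan, Sim and Uichanco [14, Theorem 2.1]). *If $\mathcal W=\mathbb R^n$, then*
$$\hat u(c+y'\tilde z)=\min_{\lambda\in\Delta}\ \sum_k\lambda_k\big(a_k(c+y'\mu)+b_k\big)-\sqrt{y'Qy}\,\sqrt{\sum_k\lambda_ka_k^2-\Big(\sum_k\lambda_ka_k\Big)^2}. \tag{2.1}$$

### 2.2 General Convex Support

We measure the width of the support with the seminorm
$$\|v\|_{\mathcal W}=\inf\{t>0:\ \mu+v/t\in\mathcal W\ \text{ and }\ \mu-v/t\in\mathcal W\}.$$
For example, $\|v\|_{\mathcal W}=\max_i|v_i|/\mu_i$ on the nonnegative orthant, and $\|v\|_{\mathcal W}=0$ on $\mathbb R^n$.

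**Definition 2.1.** *Let $\rho,\delta\ge0$. The data $(\mu,Q,\mathcal W)$ are of type $(\rho,\delta)$ if the following two properties hold:*

1. *Some random vector $\tilde z$ with mean $\mu$ and covariance $Q$, not necessarily supported on $\mathcal W$, satisfies $\mathrm E\|\tilde z-\mu\|_{\mathcal W}^2\le\rho^2$.*
2. *For all $v$, we have $\|v\|_{\mathcal W}\le\delta\sqrt{v'Q^{-1}v}$.*

Small parameters correspond to a wide support. The second property says that $\mathcal W$ contains the covariance ellipsoid of radius $1/\delta$ about $\mu$. It follows from the first with $\delta=\rho$ (Proposition 3 below), although a smaller $\delta$ is often available.

Let $X$ denote the matrix with columns $x_1,\dots,x_K\in\mathbb R^n$, and define
$$
\begin{aligned}
Z(c,y)=\min_{\lambda,X}\quad&\sum_k\lambda_k\big(a_k(c+y'\mu)+b_k\big)+\sum_ka_k\,y'x_k\\
\text{s.t.}\quad&\lambda\in\Delta,\qquad\sum_kx_k=0,\\
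&x_k\in\lambda_k(\mathcal W-\mu),\qquad k=1,\dots,K,\\
&\begin{pmatrix}Q&X\\X'&\operatorname{Diag}(\lambda)\end{pmatrix}\succeq0.
\end{aligned}\tag{2.2}
$$
This is the relaxation with covariance at most $Q$ from [6, 23], written in the reduced form used in [15]. The new statement is that it is exact.

**Theorem 2.1.** *Let $(\mu,Q,\mathcal W)$ be of type $(\rho,\delta)$, and suppose that at least one of the following conditions holds:*

*(a) $\rho+\delta\sqrt{2(K-1)}\le1$;*

*(b) $\big(\rho+\delta\sqrt{K-1}+\delta\sqrt2\big)^2+\delta^2(K-1)\le1$;*

*(c) $\delta\sqrt n\le1$.*

*Then, for every $K$-piece utility and every $(c,y)$,*
$$\hat u(c+y'\tilde z)=Z(c,y),$$
*and a finitely supported distribution in $\mathbb F$ attains this value. Equivalently, with $h(s)=\sup_{z\in\mathcal W}s'(z-\mu)$,*
$$
\begin{aligned}
\hat u(c+y'\tilde z)=\max_{w,t,s_k,G,\Lambda,\Gamma}\quad&w-\operatorname{tr}(\Lambda Q)\\
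\text{s.t.}\quad&w\le a_k(c+y'\mu)+b_k-h(s_k)-\Gamma_{kk},&&k=1,\dots,K,\\
&Ge_k=a_ky+s_k+t,&&k=1,\dots,K,\\
&\begin{pmatrix}\Lambda&G/2\\G'/2&\Gamma\end{pmatrix}\succeq0,
\end{aligned}\tag{2.3}
$$
*where $t,s_k\in\mathbb R^n$, $G\in\mathbb R^{n\times K}$, and $e_k$ is the $k$th unit vector.*

**Proof.** Given in Appendix A.

If $\mathcal W=\mathbb R^n$, the data are of type $(0,0)$. For fixed $\lambda$, the Cauchy–Schwarz inequality shows that (2.2) is minimized by taking $x_k$ proportional to $-\lambda_k(a_k-\sum_j\lambda_ja_j)Qy$. This gives (2.1), so Theorem 2.1 contains Proposition 1.

The conditions do not depend on the portfolio, and $(c,y)$ enters (2.3) linearly. An optimal robust portfolio is therefore found by letting $(c,y)$ range over the feasible allocations in (2.3). This is a single conic program when the allocations are conic representable and $\mathcal W$ has a polyhedral or strictly feasible conic representation, since conic duality then represents the epigraph of $h$ (see [2]). On the orthant, $h(s)=-s'\mu$ for $s\le0$, and $h(s)=\infty$ otherwise.

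A solution of (2.2) is a distribution on at most $K$ points whose covariance may fall short of $Q$. On $\mathbb R^n$ the deficit can be supplied by independent noise. On a general support some of the points lie on the boundary, and such noise would leave $\mathcal W$. The main step is to supply the deficit with noise whose size depends on the room available.

**Proposition 2.** *Let $(\mu,Q,\mathcal W)$ be of type $(\rho,\delta)$. Let $\tilde v$ be finitely supported in $\mathcal W$, with mean $\mu$ and covariance $\Sigma\preceq Q$. Suppose that*
$$\rho+\delta\sqrt{2\operatorname{tr}(Q^{-1}\Sigma)}\le1\qquad\text{or}\qquad\delta\sqrt n\le1.$$
*Then there is a finitely supported $\tilde z$ with distribution in $\mathbb F$ such that $\mathrm E(\tilde z\mid\tilde v)=\tilde v$.*

**Proof.** Given in Appendix A.

Taking $\tilde v=\mu$ shows that $\mathbb F$ is nonempty whenever $\rho\le1$. For any $\rho<1$, the relaxation also approximates the utility lost to uncertainty within a factor that does not depend on $n$.

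**Theorem 2.2.** *Let $(\mu,Q,\mathcal W)$ be of type $(\rho,\delta)$ with $\rho<1$ and $\delta>0$. Put*
$$u_0=u(c+y'\mu),\qquad\theta=\min\Big\{1,\frac{(1-\rho)^2}{2\delta^2(K-1)}\Big\}.$$
*Then*
$$\theta\,\big(u_0-Z(c,y)\big)\le u_0-\hat u(c+y'\tilde z)\le u_0-Z(c,y).$$

**Proof.** Given in Appendix A.

### 2.3 Sample and Polyhedral Information

One need not find the smallest $\rho$ to apply these results. Any reference distribution provides a valid value.

**Proposition 3.**

*(a) Property 1 of Definition 2.1 implies Property 2 with $\delta=\rho$. In particular, Theorem 2.1 applies whenever*
$$\rho\le\frac1{1+\sqrt{2(K-1)}}. \tag{2.4}$$

*(b) If $\mu$ and $Q$ are the mean and covariance of the empirical distribution of $z_1,\dots,z_N$, one may take $\rho^2=N^{-1}\sum_i\|z_i-\mu\|_{\mathcal W}^2$.*

*(c) If $\mathcal W=\{z:f_i'(z-\mu)\le g_i,\ i=1,\dots,m\}$ with all $g_i>0$, one may take*
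$$\delta=\max_i\frac{\sqrt{f_i'Qf_i}}{g_i},\qquad\rho=\delta\sqrt{2+2\ln m}.$$

**Proof.** Given in Appendix A.

For nonnegative gross returns, $\delta$ is the largest ratio of standard deviation to mean gross return. The completely positive problem then has the same value as (2.2) whenever
$$\delta\cdot\min\Big\{\sqrt n,\ \sqrt{2+2\ln n}+\sqrt{2(K-1)}\Big\}\le1.$$
With 49 assets, the number used in the experiments of [14], ratios up to 14% are allowed for every $K$. With 5000 assets and ten pieces, ratios up to 11% are allowed. Neither statement restricts the correlations.

### 2.4 Comparison with the Convolution Bound

For $d\in\mathbb R^K$, consider the infimum of $\mathrm E\min_k\{a_ky'\tilde z+d_k\}$. Denote it by $\pi_1(y,d)$ when only the mean and covariance are imposed, and by $\pi_2(y,d)$ when only the mean and support are imposed. The lower bound of [14, Theorem 2.3] is
$$Z_{\rm conv}(c,y)=\sup\{\pi_1(y^1,d^1)+\pi_2(y^2,d^2):\ y^1+y^2=y,\ d^1+d^2=ca+b\}.$$

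**Proposition 4.**

*(a) We always have $Z_{\rm conv}\le Z$, with equality if $K=2$. Hence the convolution bound is exact for two-piece utilities under the hypotheses of Theorem 2.1.*

*(b) Let $n=1$, $\mu=0$, $Q=1$ and $\mathcal W=[-R,R]$ with $R\ge2$, and let*
$$u(x)=\min\{0,\ x,\ (R^3+1)x+R^4-1\}.$$
*Then $\hat u(\tilde z)=Z(0,1)\ge-3/2$, while $Z_{\rm conv}(0,1)\le1-R/2$.*

**Proof.** Given in Appendix A.

## 3 Consequences for Risk Measures

Suppose that $u$ is nondecreasing, $u(0)=0$ and $1\in\partial u(0)$. The worst-case version of the OCE risk measure of Ben-Tal and Teboulle [3] is defined in [14] as
$$\mathcal R_u(c+y'\tilde z)=\inf_{v\in\mathbb R}\{v-\hat u(c+v+y'\tilde z)\}.$$

**Proposition 5.** *Under the hypotheses of Theorem 2.1, $-\mathcal R_u(c+y'\tilde z)$ is the optimal value of (2.2) with the additional constraint $\sum_ka_k\lambda_k=1$. In particular, for $u(x)=\min\{x/\alpha,0\}$ with $0<\alpha<1$,*
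$$
\begin{aligned}
\mathcal R_u(c+y'\tilde z)=\max_z\quad&-c-y'z\\
\text{s.t.}\quad&z\in\mathcal W,\qquad\mu-\tfrac{\alpha}{1-\alpha}(z-\mu)\in\mathcal W,\\
&(z-\mu)'Q^{-1}(z-\mu)\le\tfrac{1-\alpha}{\alpha}.
\end{aligned}
$$

**Proof.** Given in Appendix A.

The last risk measure is the worst-case conditional value-at-risk with tail probability $\alpha$. By (2.4), the formula is exact in every dimension and at every level $\alpha$ as soon as $\rho\le\sqrt2-1$. For a polyhedral support it is a second order cone program.

## 4 Computational Complexity

In this section $\mathcal W$ is a polytope, given as the projection of a rational system of linear inequalities, and all data are rational. The feasible set of (2.2) is bounded and has the explicit relative interior point $\lambda_k=1/K$, $X=0$. The ellipsoid method therefore computes $Z$ to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$ (see [9]). We now ask whether any method could handle substantially narrower supports.

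**Definition 4.1.** *For $0<\rho\le1$ and $\delta>0$, the triple $(K,\rho,\delta)$ is hard if there are a nondecreasing $K$-piece utility with rational coefficients and a constant $\gamma>0$ such that computing $\hat u(c+y'\tilde z)$ within additive error $\gamma$ is NP-hard on instances of type $(\rho,\delta)$.*

Since $\rho\le1$, all these instances have $\mathbb F\ne\emptyset$. The difficulty thus does not come from deciding whether the moments are feasible.

**Theorem 4.1.**

*(a) If $K\ge6$ and $1/(\sqrt{K-1}-1)<\rho\le1$, then $(K,\rho,\rho)$ is hard.*

*(b) Fix $0<\rho\le1$ and $\omega>0$. If*
$$(\rho+\omega)^2+\omega^2>1,$$
*then $(K,\rho,\omega/\sqrt K)$ is hard for all sufficiently large $K$. If $(\rho+\omega)^2+\omega^2<1$, then for all sufficiently large $K$ we have $\hat u=Z$ on every instance of type $(\rho,\omega/\sqrt K)$.*

**Proof.** Given in Appendix A.

Part (a) shows that the order $K^{-1/2}$ in (2.4) is necessary unless P = NP, even though the utility depends on a single linear combination of the returns. Part (b) identifies the limiting boundary between the tractable and the NP-hard cases, including its constants. The hard instances use specially constructed polytopes and utilities. Particular supports, such as boxes or the orthant, may admit weaker conditions.

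## A Proofs

We write $\|\cdot\|$ for $\|\cdot\|_{\mathcal W}$, and $\operatorname{rms}(Y)=(\mathrm EY^2)^{1/2}$ for a scalar random variable $Y$. The change of variables $z\mapsto Q^{-1/2}(z-\mu)$ preserves the type of the data. In the first three proofs we therefore assume $\mu=0$ and $Q=I$. Then
$$\|v\|\le\delta|v|,\qquad\text{and}\qquad\|v\|\le1\ \Longrightarrow\ v\in\mathcal W. \tag{A.1}$$

**Proof of Proposition 2:** Put $s=\operatorname{tr}\Sigma=\mathrm E|\tilde v|^2$.

*Step 1: Directions for the missing covariance.* The expectations of finitely many integrable functions can always be matched by a finitely supported distribution (see Rogosinski [20]). Hence there is a finitely supported $\tilde\zeta$ with $\mathrm E\tilde\zeta\tilde\zeta'=I$ and $\operatorname{rms}\|\tilde\zeta\|\le\rho$. Define
$$A=I-(I-\Sigma)^{1/2},\qquad\tilde\xi=\tilde\zeta-A\tilde\zeta.$$
Since $(1-\sqrt{1-t})^2\le t$ on $[0,1]$,
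$$\mathrm E\tilde\xi\tilde\xi'=I-\Sigma,\qquad\mathrm E|A\tilde\zeta|^2=\operatorname{tr}A^2\le s. \tag{A.2}$$
Index the outcomes of $\tilde\zeta$ by $j$, with probabilities $p_j>0$, and let $\xi_j$ be the corresponding value of $\tilde\xi$. Call $j$ *free* if $\|\xi_j\|=0$. In that case the closed convex set $\mathcal W$ contains the line $\mathbb R\xi_j$, so $\mathcal W+\mathbb R\xi_j=\mathcal W$.

*Step 2: A sufficient condition.* Suppose that for each nonfree $j$ we have a finitely supported random step size $\tau_j$ with
$$\mathrm E(\tau_j\mid\tilde v)=0,\qquad\tilde v+\tau_j\xi_j\in\mathcal W,\qquad\mathrm E\tau_j^2>0. \tag{A.3}$$
Set $h_j=1/\mathrm E\tau_j^2$ for nonfree $j$ and $h_j=0$ for free $j$. We claim that the conclusion of the proposition holds if
$$H:=\sum_jp_jh_j\le1. \tag{A.4}$$
Independently of $\tilde v$ and the step sizes, select the index $J=j$ with probability $p_jh_j$, and select no index with probability $1-H$. With further independent uniform signs $\epsilon_j$, put
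$$\tilde z=\tilde v+\tau_J\xi_J+\sum_{j\text{ free}}\epsilon_j\sqrt{p_j}\,\xi_j,$$
where the middle term is zero if no index is selected. Then $\tilde z\in\mathcal W$ and $\mathrm E(\tilde z\mid\tilde v)=\tilde v$. The three terms are uncorrelated, so
$$\mathrm E\tilde z\tilde z'=\Sigma+\sum_jp_j\xi_j\xi_j'=I.$$
This proves the claim. If all indices are free, then $H=0$ and we are done. Assume from now on that some index is nonfree.

*Step 3: Choice of step sizes.* We split $\tilde\xi=\tilde\eta+\tilde\chi$ so that
$$\delta\sqrt{s+\mathrm E|\tilde\eta|^2}+\operatorname{rms}\|\tilde\chi\|\le1. \tag{A.5}$$
Under the first hypothesis, take $\tilde\eta=-A\tilde\zeta$ and $\tilde\chi=\tilde\zeta$, and use (A.2). Under the second, take $\tilde\eta=\tilde\xi$ and $\tilde\chi=0$, so that $s+\mathrm E|\tilde\eta|^2=n$.

For nonfree $j$ we have $\delta|\eta_j|+\|\chi_j\|\ge\|\xi_j\|>0$. Hence
$$\delta^2\mathrm E|\tilde\eta|^2+\mathrm E\|\tilde\chi\|^2>0. \tag{A.6}$$
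Together with (A.5), this gives $\delta^2s<1$. The event $\delta|\tilde v|<1$ therefore has positive probability.

For nonfree $j$, define
$$\phi_j(v,\tau)=\delta|v+\tau\eta_j|+|\tau|\,\|\chi_j\|.$$
This function is continuous, is at least $\|v+\tau\xi_j\|$, and tends to infinity with $|\tau|$. If $\delta|v|<1$, the equation $\phi_j(v,\tau)=1$ has a negative root and a positive root. Given $\tilde v=v$, let $\tau_j$ have the mean-zero distribution on these two roots, as in the usual two-point step of a Skorokhod embedding. If $\delta|v|\ge1$, let $\tau_j=0$. Then (A.3) holds by (A.1), and $\phi_j(\tilde v,\tau_j)\ge1$ always.

Since $\mathrm E(\tau_j\mid\tilde v)=0$, Minkowski's inequality gives
$$1\le\delta\sqrt{s+|\eta_j|^2/h_j}+\|\chi_j\|/\sqrt{h_j}.$$
Thus
$$\sqrt{h_j}\le\delta\sqrt{sh_j+|\eta_j|^2}+\|\chi_j\|,$$
which is also true for free $j$. Apply Minkowski's inequality again, now over $j$ with weights $p_j$:
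$$\sqrt H\le\delta\sqrt{sH+\mathrm E|\tilde\eta|^2}+\operatorname{rms}\|\tilde\chi\|.$$
If $H>1$, dividing by $\sqrt H$ and using (A.6) yields
$$1<\delta\sqrt{s+\mathrm E|\tilde\eta|^2}+\operatorname{rms}\|\tilde\chi\|,$$
contrary to (A.5). Hence (A.4) holds. □

**Proof of Theorem 2.1:**

*The two programs have the same value.* Let $\mathcal C$ be the closed cone generated by $\mathcal W\times\{1\}$. The matrix inequality in (2.2) implies $|x_k|^2\le\lambda_k$. We may therefore replace the support constraints by $(x_k,\lambda_k)\in\mathcal C$, and the feasible set is compact. The point $\lambda_k=1/K$, $X=0$ is strictly feasible, so conic duality holds with dual attainment (see [2]).

The dual cone of $\mathcal C$ consists of the pairs $(-s,\gamma)$ with $\gamma\ge h(s)$. Use such multipliers $(-s_k,\gamma_k)$ for the support constraints, $w$ and $t$ for the equations, and the block matrix in (2.3) for the matrix inequality. The Lagrangian is
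$$w-\operatorname{tr}\Lambda+\sum_k\lambda_k(a_kc+b_k-w-\gamma_k-\Gamma_{kk})+\sum_k(a_ky+s_k+t-Ge_k)'x_k.$$
Setting the coefficients of $\lambda_k$ and $x_k$ to zero and eliminating $\gamma_k$ gives the program in (2.3).

*The inequality $\hat u\ge Z$.* Given a distribution in $\mathbb F$, let $E_k$ be the event that $k$ is the first index attaining the minimum in $u(c+y'\tilde z)$. Put $\lambda_k=\mathbb P(E_k)$ and $x_k=\mathrm E(\tilde z\,1_{E_k})$. Conditional means lie in $\mathcal W$, and the block matrix in (2.2) is the second moment matrix of $(\tilde z,1_{E_1},\dots,1_{E_K})$. So $(\lambda,X)$ is feasible, and its objective value is the expected utility. This argument needs none of (a)–(c).

*The inequality $\hat u\le Z$ under (a) or (c).* Take an optimal $(\lambda,X)$. With probability $\lambda_k$, let $(\tilde v,\tilde a,\tilde b)=(x_k/\lambda_k,a_k,b_k)$. By the Schur complement, feasibility means exactly that
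$$\tilde v\in\mathcal W,\qquad\mathrm E\tilde v=0,\qquad\Sigma:=\mathrm E\tilde v\tilde v'\preceq I.$$
A distribution on $K$ points has covariance of rank at most $K-1$, so $\operatorname{tr}\Sigma\le K-1$. Proposition 2 now provides a finitely supported $\tilde z$ with distribution in $\mathbb F$ and $\mathrm E(\tilde z\mid\tilde v)=\tilde v$. By Jensen's inequality,
$$\mathrm Eu(c+y'\tilde z)\le\mathrm Eu(c+y'\tilde v)\le\mathrm E\big(\tilde a(c+y'\tilde v)+\tilde b\big)=Z(c,y). \tag{A.7}$$

*The inequality $\hat u\le Z$ under (b).* Fix an optimal $\lambda$. Among the optimal $X$ for this $\lambda$, choose one that minimizes $\operatorname{tr}\Sigma$. Let $E$ be the event $\delta|\tilde v|<1$, on which $\tilde v$ is interior to $\mathcal W$.

Project each coordinate of $\tilde v1_E$ orthogonally in $L^2$ onto the span of $1_E$ and $\tilde a1_E$, and let $\tilde r$ be the vector of residuals. It vanishes outside $E$ and satisfies
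$$\mathrm E\tilde r=0,\qquad\mathrm E\tilde a\tilde r=0,\qquad\mathrm E\tilde v\tilde r'=\mathrm E\tilde r\tilde r'.$$
For small $t>0$, the vector $\tilde v-t\tilde r$ lies in $\mathcal W$. It has the same mean and objective value as $\tilde v$, and its covariance is $\Sigma-(2t-t^2)\mathrm E\tilde r\tilde r'$. Minimality forces $\tilde r=0$.

Thus $\tilde v$ is an affine function of $\tilde a$ on $E$. The matrix $\mathrm E(\tilde v\tilde v'1_E)\preceq I$ has rank at most two, so $\mathrm E(|\tilde v|^21_E)\le2$. Markov's inequality gives $\mathbb P(E)\ge1-\delta^2(K-1)$. With $\tilde\xi$ as in Step 1 of the preceding proof, condition (b) and (A.2) imply
$$
\begin{aligned}
M:=\operatorname{rms}\big((1-\delta|\tilde v|)1_E\big)&\ge\sqrt{1-\delta^2(K-1)}-\delta\sqrt2\\
&\ge\rho+\delta\sqrt{K-1}\ \ge\ \operatorname{rms}\|\tilde\xi\|.
\end{aligned}
$$
If all indices are free, Step 2 applies at once. Otherwise $M>0$. For nonfree $j$, take
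$$\tau_j=\pm(1-\delta|\tilde v|)1_E/\|\xi_j\|$$
with an independent uniform sign. Then (A.3) holds by (A.1), and $H=\mathrm E\|\tilde\xi\|^2/M^2\le1$. Step 2 provides $\tilde z$, and (A.7) completes the proof. □

**Proof of Theorem 2.2:** The right inequality is $\hat u\ge Z$. For the left one, take $\tilde v$ from an optimal solution of (2.2), and independently replace it by $0$ with probability $1-\theta$. The new covariance is $\theta\Sigma$, and
$$\rho+\delta\sqrt{2\operatorname{tr}(\theta\Sigma)}\le\rho+\delta\sqrt{2\theta(K-1)}\le1.$$
Proposition 2 and Jensen's inequality give $\hat u\le\theta Z+(1-\theta)u_0$. □

**Proof of Proposition 3:** (a) Let $\tilde\zeta=\tilde z-\mu$, with $\tilde z$ as in Property 1. Since $v=\mathrm E\big((v'Q^{-1}\tilde\zeta)\tilde\zeta\big)$,
$$\|v\|\le\mathrm E\big(|v'Q^{-1}\tilde\zeta|\,\|\tilde\zeta\|\big)\le\rho\sqrt{v'Q^{-1}v}.$$

(b) Use the empirical distribution in Property 1.

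(c) Here $\|v\|=\max_i|f_i'v|/g_i$, so Property 2 follows from the Cauchy–Schwarz inequality. If $\tilde\zeta$ is centered normal with covariance $Q$, a union bound gives $\mathbb P(\|\tilde\zeta\|^2>\delta^2t)\le\min\{1,me^{-t/2}\}$. Integrating over $t\ge0$ gives $\mathrm E\|\tilde\zeta\|^2\le\delta^2(2+2\ln m)$. □

**Proof of Proposition 4:** (a) Map each $(\lambda,X)$ with $\lambda\in\Delta$ and $\sum_kx_k=0$ to the pair
$$(\lambda,v),\qquad v=\sum_ka_k(\lambda_k\mu+x_k).$$
Let $C_1$ be the image of the points satisfying the matrix inequality in (2.2), and let $C_2$ be the image of those satisfying its support constraints. Both sets are convex, and
$$\pi_i(y,d)=\inf\{d'\lambda+y'v:\ (\lambda,v)\in C_i\},\qquad i=1,2.$$
For $i=1$ this is Theorem 2.1 on $\mathbb R^n$. For $i=2$, one inequality follows by conditioning on the active piece, and the other by using the distribution with mass $\lambda_k$ at $\mu+x_k/\lambda_k$.

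The image of $\lambda_k=1/K$, $X=0$ lies in the relative interiors of both sets. When two convex sets have a common relative interior point, the support function of their intersection is the infimal convolution of their support functions (Rockafellar [19, Corollary 16.4.1]). Consequently,
$$Z_{\rm conv}(c,y)=\inf\{(ca+b)'\lambda+y'v:\ (\lambda,v)\in C_1\cap C_2\}. \tag{A.8}$$
Feasible points of (2.2) map into $C_1\cap C_2$ with the same objective value, so $Z_{\rm conv}\le Z$. For $K=2$ the map is injective, because $x_2=-x_1$ and $a_1\ne a_2$. The two problems then coincide.

(b) Condition (c) of Theorem 2.1 holds with $\delta=1/R$. On $\mathcal W$ we have $u(x)\ge\min\{0,x\}-1$. Since $\mathrm E\min\{0,\tilde z\}=-\mathrm E|\tilde z|/2\ge-1/2$, we get $\hat u\ge-3/2$.

Now take $\lambda=(\tfrac12,\tfrac12-R^{-4},R^{-4})$ and $v=-R/2$. The points $x_k/\lambda_k=R,-R,-R$ have mean zero and give $\sum_ka_kx_k\le-R/2$. Scaling them toward zero shows that $(\lambda,v)\in C_2$.

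Let $\bar a$ and $V$ be the mean and variance of the slopes under $\lambda$. Then
$$V\ge\lambda_1\lambda_3(a_3-a_1)^2\ge R^2/2\ge v^2.$$
The choice $x_k=v\lambda_k(a_k-\bar a)/V$ has $\sum_kx_k^2/\lambda_k=v^2/V\le1$, so $(\lambda,v)\in C_1$. By (A.8),
$$Z_{\rm conv}(0,1)\le R^{-4}(R^4-1)-R/2\le1-R/2.\qquad□$$

**Proof of Proposition 5:** Let $F(\lambda,X)$ be the objective of (2.2). By Theorem 2.1,
$$\mathcal R_u(c+y'\tilde z)=\inf_v\max_{\lambda,X}\Big\{v\Big(1-\sum_ka_k\lambda_k\Big)-F(\lambda,X)\Big\}.$$
The expression is affine in $v$ and in $(\lambda,X)$, and the feasible set is compact and convex. The minimax theorem allows us to exchange the two operations, and the infimum over $v$ then enforces $\sum_ka_k\lambda_k=1$.

For $u(x)=\min\{x/\alpha,0\}$ this gives $\lambda=(\alpha,1-\alpha)$. The matrix inequality becomes $x_1'Q^{-1}x_1\le\alpha(1-\alpha)$. Substituting $z=\mu+x_1/\alpha$ gives the stated program. □

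**Proof of Theorem 4.1:** The last assertion of (b) follows from Theorem 2.1(b), whose left side tends to $(\rho+\omega)^2+\omega^2$ when $\delta=\omega/\sqrt K$. We derive both hardness statements from one lemma.

Let $d=K-1$ and $N>d$, and let $r>\sqrt d$ and $s>0$ be rational. Write points of $\mathbb R^N$ as $(p,q)$ with $p\in\mathbb R^d$. With $\mathbf 1$ the vector of ones, put
$$\pi=1-d/r^2,\qquad p_0=-\mathbf 1/r,\qquad p_k=p_0+re_k\quad(k=1,\dots,d).$$
Let $\mathbb P^*$ give mass $1/r^2$ to each $(p_k,0)$ with $k\ge1$, and divide the remaining mass $\pi$ equally among the points $(p_0,\pm se_i)$, $i=1,\dots,N-d$. Denote its support by $T$. Its mean is zero and its covariance is
$$Q_0=\begin{pmatrix}I-\mathbf 1\mathbf 1'/r^2&0\\0&\sigma^2I\end{pmatrix}\succ0,\qquad\sigma^2=\frac{\pi s^2}{N-d}.$$

**Lemma A.1.** *Let $0<\rho\le1$ and $\delta>0$. Suppose that $B=-B\subset\mathbb R^N$ is a full-dimensional rational polytope with the following properties:*

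*(i) Every $(p,q)\in B$ satisfies $e_k'p<r-1/r$ for $k=1,\dots,d$.*

*(ii) Every point of the form $(p_0,q)$ in $\operatorname{conv}\big(B\cup\{(p_k,0):k\ge1\}\big)$ satisfies $|q|<s$.*

*(iii) The data $(0,Q_0,B)$ are of type $(\rho_0,\delta)$ for some $\rho_0<\rho$.*

*Then $(K,\rho,\delta)$ is hard.*

*Proof.* We first construct a utility that forces the distribution of $p$, and then attach a satisfiability problem.

*Step 1: The utility.* Let $P$ be the projection of $\operatorname{conv}(B\cup T)$ onto the $p$ coordinates. For rational $\epsilon>0$, define a vector $g$ and a symmetric $d\times d$ matrix $M$ by
$$g_j=\epsilon^j,\qquad M_{kk}=\tfrac12\epsilon^{3k},\qquad M_{jk}=\epsilon^{j+2k}\quad(j<k).$$
For $j<k$ we have $M_{jk}/\sqrt{M_{jj}M_{kk}}=2\epsilon^{(k-j)/2}$, so $M\succ0$ for small $\epsilon$. The vector $\nu_k=\epsilon^{2k}g-Me_k$ has entries
$$
(\nu_k)_j=\epsilon^{3k}\cdot\begin{cases}0,&j<k,\\ \tfrac12,&j=k,\\ \epsilon^{j-k}-\epsilon^{2(j-k)},&j>k.\end{cases}
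$$
Its direction tends to $e_k$ as $\epsilon\to0$. By (i), $p_k$ is the unique maximizer of $e_k'p$ over the polytope $P$. We can thus fix $\epsilon$ so that $M\succ0$ and, for each $k\ge1$, $p_k$ is the unique maximizer of $\nu_k'p$ over $P$.

Define
$$u(x)=\min\Big\{0,\ \min_{k=1,\dots,d}\big(\epsilon^{2k}x+\tfrac34r\epsilon^{3k}\big)\Big\},\qquad x(p)=-g'(p-p_0),\qquad\psi(v)=\frac{v'Mv}{2r}.$$
Expanding about $p_k$ gives the identity
$$\epsilon^{2k}x(p)+\tfrac34r\epsilon^{3k}+\psi(p-p_0)=\psi(p-p_k)+\nu_k'(p_k-p).$$
On $P$, the right side is nonnegative and vanishes only at $p_k$. For the zero piece of $u$, the corresponding expression $\psi(p-p_0)$ vanishes only at $p_0$. Therefore
$$u(x(p))+\psi(p-p_0)\ge0\ \text{ on }P,\quad\text{with equality exactly at }p_0,\dots,p_d. \tag{A.9}$$
The utility is nondecreasing, and each of its $K$ pieces is the only active one at one of the points $x(p_k)$.

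Put $v^*=-\mathrm E_{\mathbb P^*}\psi(\tilde p-p_0)$, which depends only on the first two moments of $\tilde p$. By (A.9), any distribution on $P$ with these moments has expected utility at least $v^*$. Equality holds precisely when it is supported on $\{p_0,\dots,p_d\}$. These points are affinely independent, so the mean then forces the same probabilities as under $\mathbb P^*$.

*Step 2: The formula.* Consider Boolean formulas in which each clause contains three distinct variables and each variable occurs in exactly five clauses. Feige [8] shows that, for some $\epsilon_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\epsilon_0$ of the clauses. Call the latter formulas *far from satisfiable*.

Given a formula with $l$ variables, put $m=3l$. We use the standard parity encoding: each variable receives three coordinates of a sign vector in $\mathbb R^m$, and its truth value is their product. Each clause then involves nine coordinates. Let $\mathcal H$ consist of all $w\in[-1,1]^m$ such that, for each clause and each sign pattern $(o_i)$ on its nine coordinates that falsifies it,
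$$\sum_io_iw_i\le7.$$

If the formula is satisfiable, take the uniform distribution on the encodings of one satisfying assignment. It is supported on $\mathcal H$. Its coordinates are pairwise independent uniform signs, so it has mean zero and covariance $I$.

Suppose the formula is far from satisfiable, and let $w\in\mathcal H$. The signs of $w$, with ties broken arbitrarily, falsify at least $5\epsilon_0l/3$ clauses. On each such clause, the sum of $1-|w_i|$ over its nine coordinates is at least two. Each coordinate belongs to five clauses. Hence
$$|w|^2\le\sum_i|w_i|\le\beta^2m,\qquad\beta:=\sqrt{1-2\epsilon_0/9}<1. \tag{A.10}$$

*Step 3: The instance.* Fix an integer $L\ge1/\delta$ with $\rho_0^2+L^{-2}\le\rho^2$. In the coordinates $(p,q,w)$, take the payoff $x(p)$ and
$$\mathcal W=\operatorname{conv}\big((B\times[-L,L]^m)\cup(T\times\mathcal H)\big),\qquad\mu=0,\qquad Q=\begin{pmatrix}Q_0&0\\0&I\end{pmatrix}.$$
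The sets $B$ and $T$ do not depend on the formula. The usual formulation for the convex hull of a union of polytopes (see Balas [1]) therefore represents $\mathcal W$ in polynomial size. Moreover,
$$\|(p,q,w)\|_{\mathcal W}\le\max\big\{\|(p,q)\|_B,\ \max_i|w_i|/L\big\}.$$
Using (iii), with independent uniform signs for $w$, we see that the instance is of type $(\rho,\delta)$. The projection of $\mathcal W$ onto the $p$ coordinates is $P$.

If the formula is satisfiable, the product of $\mathbb P^*$ and the distribution from Step 2 belongs to $\mathbb F$. By Step 1, $\hat u=v^*$.

*Step 4: The gap.* Let $S$ be the compact set of triples $(p,q,t)$ that admit a representation
$$(p,q)=\alpha z_1+(1-\alpha)z_2,\qquad0\le t\le\alpha L+(1-\alpha)\beta, \tag{A.11}$$
with $z_1\in B$, $z_2\in\operatorname{conv}T$ and $\alpha\in[0,1]$. Let $\mathbb M$ be the family of distributions on $S$ under which $(\tilde p,\tilde q)$ has mean zero and covariance $Q_0$, and $\mathrm E\tilde t^2=1$. This family is weakly compact and does not depend on the formula.

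If the formula is far from satisfiable, (A.10) shows that the map $(p,q,w)\mapsto(p,q,|w|/\sqrt m)$ sends the nonempty family $\mathbb F$ into $\mathbb M$. The minimum of $\mathrm Eu(x(\tilde p))$ over $\mathbb M$ is attained and is at least $v^*$. We show that it is strictly larger.

Suppose that it equals $v^*$. By Step 1, under a minimizer $\tilde p$ takes only the values $p_0,\dots,p_d$, and $\mathbb P(\tilde p=p_0)=\pi$. Consider any representation (A.11) of a point with such a value of $p$.

- If $p=p_k$ with $k\ge1$, then $q=0$ and $\alpha=0$. Indeed, by (i), the $k$th coordinate is maximized over $B\cup T$ only at $(p_k,0)$, which is not in $B$.

- If $p=p_0$, regroup (A.11) as a convex combination of two points. The first lies in $\operatorname{conv}(B\cup\{(p_k,0):k\ge1\})$ and has weight $\alpha'\ge\alpha$. The second has the form $(p_0,q'')$ with $|q''|\le s$. If $\alpha'>0$, the first point also has $p$-part $p_0$, and (ii) gives $|q|<s$. So $|q|\le s$, with equality only if $\alpha=0$.

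The covariance constraint gives $\mathrm E|\tilde q|^2=\pi s^2$. Thus $|\tilde q|=s$ almost surely on $\{\tilde p=p_0\}$. Almost surely, then, every representation (A.11) has $\alpha=0$, so $\tilde t\le\beta<1$. This contradicts $\mathrm E\tilde t^2=1$.

The minimum over $\mathbb M$ is therefore at least $v^*+3\gamma$ for a rational $\gamma>0$ that does not depend on the formula. An estimate of $\hat u$ within $\gamma$ distinguishes the two kinds of formula. This proves the lemma.

*Part (a).* Since
$$\frac{1+1/\sqrt d}{\sqrt d-1/\sqrt d}=\frac1{\sqrt d-1}<\rho,$$
there is a positive rational $\kappa<\sqrt d-1/\sqrt d$ with $\rho_0:=(1+1/\sqrt d)/\kappa<\rho$. Take $N=d+1$, $B=[-\kappa,\kappa]^N$ and a rational $s>\kappa$. Choose a rational $r>\sqrt d$ close enough to $\sqrt d$ that $\sigma^2=\pi s^2\le1$. Property (i) holds because $\kappa<r-1/r$, and (ii) holds because $\kappa<s$.

Let $\tilde\zeta\in\mathbb R^d$ have independent uniform signs as coordinates, let $\bar\zeta$ be their average, and let $\tilde\zeta_0$ be one more independent sign. The vector
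$$\big(\tilde\zeta-(1-\sqrt\pi)\bar\zeta\,\mathbf 1,\ \sigma\tilde\zeta_0\big)$$
has mean zero and covariance $Q_0$. Its $B$-norm is at most $(1+|\bar\zeta|)/\kappa$, whose root mean square is at most $\rho_0$. By Proposition 3(a), property (iii) holds with $\delta=\rho$. The lemma applies.

*Part (b).* Choose a rational $\rho_1\in(0,\rho)$ and a number $\omega_1\in(0,\min\{\omega,1\})$ such that
$$(\rho_1+\omega_1)^2>1-\omega_1^2. \tag{A.12}$$
Let $r=\lceil\sqrt d/\omega_1\rceil$, and let $N$ be the power of two in $[d^2,2d^2)$. Choose a rational $s$ so that $1-N^{-1/2}\le\sigma\le1$. As $d\to\infty$,
$$\frac{\sqrt d}r\to\omega_1,\qquad\frac r{\sqrt N}\to0,\qquad\frac s{\sqrt N}\to\frac1{\sqrt{1-\omega_1^2}}. \tag{A.13}$$

We use nearly orthogonal vectors in the manner familiar from sparse recovery (see Donoho and Elad [7]). Let $f_1,\dots,f_N\in\{-1,1\}^N$ be the columns of a Hadamard matrix, and let $\bar f_j$ consist of the first $d$ entries of $f_j$. Permute the rows at random. For $i\ne j$, the product $\bar f_i'\bar f_j$ is a sum of $d$ draws without replacement from a population of signs with mean zero. By Hoeffding's inequality [11, Section 6], its absolute value exceeds $d^{3/4}$ with probability at most $2e^{-\sqrt d/2}$. There are fewer than $4d^4$ pairs. For large $d$ we can therefore fix a row order with
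$$|\bar f_i'\bar f_j|\le d^{3/4}\qquad(i\ne j). \tag{A.14}$$

Let $D$ be a symmetric rational polytope that contains the Euclidean ball of radius $r-2$ and lies in the ball of radius $r-1$. Put
$$B=\operatorname{conv}\big(D\cup\{\pm f_j/\rho_1:\ j=1,\dots,N\}\big).$$
Property (i) holds for large $d$, because every coordinate of a point of $B$ is at most $\max\{r-1,1/\rho_1\}$.

For (iii), let $\tilde\zeta$ be uniform on the vectors $\pm f_j$. It has mean zero and covariance $I$, and $\|\tilde\zeta\|_B\le\rho_1$. Also,
$$\mathrm E\big|(I-Q_0^{1/2})\tilde\zeta\big|^2=(1-\sqrt\pi)^2+(N-d)(1-\sigma)^2\le2.$$
Since $\|v\|_B\le|v|/(r-2)$ and $Q_0\preceq I$, the reference vector $Q_0^{1/2}\tilde\zeta$ shows that $(0,Q_0,B)$ is of type
$$\Big(\rho_1+\frac{\sqrt2}{r-2},\ \frac1{r-2}\Big).$$
For large $d$, the first entry is below $\rho$ and the second is at most $\omega/\sqrt K$.

It remains to check (ii). Since $|p_k|\le r$, any point considered there can be written as
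$$(p_0,q)=v+\frac1{\rho_1}\sum_jt_jf_j,\qquad\sum_j|t_j|\le1,\qquad|v|\le\Big(1-\sum_j|t_j|\Big)r\le(1-|t|)r.$$
By (A.14), $|\sum_jt_j\bar f_j|^2\ge d|t|^2-d^{3/4}$. Taking the first $d$ coordinates and using $|p_0|<1$, we get
$$\sqrt d\,|t|-d^{3/8}\le\Big|\sum_jt_j\bar f_j\Big|\le\rho_1\big(1+(1-|t|)r\big).$$
The full vectors $f_j$ are orthogonal and have length $\sqrt N$. Consequently,
$$\frac{|q|}{\sqrt N}\le\frac r{\sqrt N}+\frac{|t|}{\rho_1}\le\frac r{\sqrt N}+\frac{1+r+d^{3/8}/\rho_1}{\sqrt d+\rho_1r}.$$
The last expression does not depend on the point and tends to $1/(\omega_1+\rho_1)$. By (A.12) and (A.13), it is smaller than $s/\sqrt N$ for large $d$. Thus (ii) holds, and the lemma shows that $(K,\rho,\omega/\sqrt K)$ is hard. □
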